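# Minimax Bounds for the Noise Density in Multivariate CHARN Models with an Unknown Square Root of the Conditional Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $k$-dimensional conditional heteroscedastic autoregressive nonlinear (CHARN) models of order $p$, with $k\ge2$, whose volatility matrix may be any square root of the conditional variance. The noise density is then determined only up to an orthogonal transformation. The mean and the volatility are assumed bounded and $s$-Hölder, and the volatility has a bounded inverse. The noise density is $\beta$-Hölder, $1\le\beta\le2$, with sufficiently fast polynomial decay. We prove that its minimax rate of estimation is $n^{-\beta/(2\beta+\max(k,pk/s))}$ in $L^q$, $1\le q\le2$, and $n^{-\beta/(2\beta+k+pk/s)}$ in the supremum norm. The first rate is exact for $s\ge p$ and the second for $s>pk/(k-1)$. Otherwise they hold up to a logarithmic factor. Hence the rate available with observed noise is attainable in integrated loss if and only if $s\ge p$, and is never attainable in the supremum norm. Uniformly valid confidence bands must be wider than with observed noise by a power of $n$, even when the data are Gaussian white noise.

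**Keywords:** nonlinear heteroscedastic model; noise density; minimax rate; confidence bands; weak identification

## 1. Introduction

A multivariate CHARN model [1,2] has the form

$$X_t=T(Y_t)+V(Y_t)\varepsilon_t,\qquad Y_t=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top\in\mathbb R^{pk},\tag{1}$$

where the $\varepsilon_t\in\mathbb R^k$ are i.i.d. with mean zero, identity covariance and density $f$. Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen [1] estimate $f$ by smoothing residuals. They propose to validate a model by checking that a specified density lies between confidence bounds. For parametric $T$ and $V$, their bounds have the same form as if the noise were observed. For nonparametric $T$ and $V$, they use these bounds heuristically. This raises the question of whether $f$ can be learned as accurately from the series as from the noise itself.

For $k\ge2$, there is a difficulty with no scalar counterpart. The conditional variance $VV^\top$ determines $V(y)$ only up to an orthogonal factor, which may depend on $y$. Taking the symmetric square root is a modelling assumption, and it does not survive a change of units. For example, let $k=2$, and let $V(y)$ have diagonal entries $1$ and off-diagonal entries $b(y)\in(-1,1)$. Multiply the first coordinate of the series by $\lambda>0$. Standardizing by the symmetric root now returns $\varepsilon_t$ rotated by the angle $\arctan\{b(Y_t)(1-\lambda)/(1+\lambda)\}$, and these vectors are in general not i.i.d. The choice of the root is also the identification problem of structural volatility and autoregressive models [3,4].

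We therefore let $V$ be a general invertible matrix function. Suppose that $T$ and $V$ are bounded and $s$-Hölder, that $V^{-1}$ is bounded, and that $f$ is $\beta$-Hölder with $1\le\beta\le2$ and satisfies the tail condition (A1) below. The value $\beta=2$ is the smoothness assumed in [1]. We obtain the following minimax rates for $f$, up to an orthogonal transformation.

| Loss | Observed noise | Model (1) |
|---|---|---|
| $L^q$, $1\le q\le2$ | $n^{-\beta/(2\beta+k)}$ | $n^{-\beta/(2\beta+\max(k,\,pk/s))}$ |
| $L^\infty$ | $(n/\log n)^{-\beta/(2\beta+k)}$ | $n^{-\beta/(2\beta+k+pk/s)}$ |

Our lower bound loses a logarithmic factor when $s<p$ in the first line, and when $s\le pk/(k-1)$ in the second. The upper bounds need neither stationarity nor mixing. The lower bounds hold for stationary series whose conditional mean and conditional variance are known exactly, so the whole loss is due to the unknown root.

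The exponents have a simple interpretation. A detail of $f$ of width $a$ has height $a^\beta$. To pool it over all states, one must know the rotation to within $a$, which takes about $a^{-pk/s}$ parameters. If the rest of $f$ is spherical, only the detail itself carries information on these parameters. An oscillation spread over a fixed region supplies information $na^{2\beta}$, and a single bump supplies $na^{2\beta+k}$.

Section 2 reviews earlier work and lists the assumptions. Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 combines them into the two main theorems, and Section 6 concludes. The external results that we use are stated in Appendix A.

## 2. On the Estimation of the Noise Density

### 2.1. A Short Review

In scalar regression, Ref. [5] showed that the error density can be estimated with the integrated risk of an oracle who knows the errors. Pointwise risk and multivariate covariates were studied in [6,7]. Ref. [8] obtained rates and asymptotic normality for homoscedastic vector autoregressions. The effect of a rough mean on the estimation of the noise variance is described in [9–11]. None of these models contains an unknown state-dependent rotation. Refs. [3,4] identify the volatility matrix through non-Gaussianity and estimate parametric models. To our knowledge, no rate of estimation of $f$ was known when the root is an unknown nonparametric function.

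The closest related problem is multi-reference alignment, where a signal is observed in Gaussian noise after independent random rotations [12,13]. Smoothly varying angles are estimated from pairwise measurements in [14]. In our problem the signal is a density, and the rotation is a Hölder function of the past of the series.

Several ideas are borrowed. The selection rule of Section 3 follows the testing approach of Le Cam and Birgé [15]. The multiscale prior of Section 4.3 is inspired by unpredictable paths [16] and their use in detection [17]. Section 4.4 uses moment matching [18], with a signal made of two adjacent frequencies as in [12]. There the likelihood does not factorize, and we handle it by Barvinok's interpolation method [19] and an induction of Dobrushin's type [20].

### 2.2. Assumptions and Notation

Fix $k\ge2$, $p\ge1$, $s>0$, $\beta\ge1$, $\nu\ge2k+6$ and $\alpha\in(0,1/2)$. Put

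$$d=pk,\qquad \rho=d/s.$$

We write $|\cdot|$ for Euclidean and operator norms, and $\varphi$ for the standard Gaussian density on $\mathbb R^k$. For $b>0$ and $l=\lceil b\rceil-1$, let

$$\|g\|_{C^b(E)}=\max_{0\le j\le l}\sup_E|D^jg|+\sup_{x\ne x'\in E}\frac{|D^lg(x)-D^lg(x')|}{|x-x'|^{b-l}}.$$

The set $E$ is omitted when it is the whole space. We observe $X_{1-p},\dots,X_n$ and assume the following.

**(A1)** $f$ belongs to the set $\mathcal F$ of densities with mean zero and identity covariance such that $\|f\|_{C^\beta(\{|x|\ge R\})}\le L(1+R)^{-\nu}$ for all $R\ge0$.

**(A2)** $\|T\|_{C^s}\le L$, $\|V\|_{C^s}\le L$ and $\sup_y|V(y)^{-1}|\le L$.

**(A3)** The variables $\varepsilon_t$, $t\ge1$, are i.i.d. with density $f$ and independent of $Y_1$. The law of $Y_1$ is arbitrary.

We take $L$ so large that $(T,V,f)=(0,I,\varphi)$ satisfies these conditions with $L/2$. Let $\Theta$ be the set of models satisfying (A1)–(A3). Constants $c,C>0$ depend only on the fixed parameters, and $n$ is always sufficiently large.

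For an invertible affine map $u(x)=b+Mx$, define

$$(u\cdot g)(x)=|\det M|^{-1}g(u^{-1}(x)).$$

If $Z$ has density $g$, then $u(Z)$ has density $u\cdot g$. For $U$ in the orthogonal group $O(k)$, the pairs $(V,f)$ and $(VU^{-1},U\cdot f)$ generate the same series. We therefore use the loss

$$\ell_q(g,f)=\inf_{U\in O(k)}\|g-U\cdot f\|_q,$$

and define the minimax radius

$$r_{n,q}=\inf\Big\{r:\ \text{some estimator }\hat f\text{ satisfies }\sup_\Theta P\big(\ell_q(\hat f,f)>r\big)\le\alpha\Big\}.$$

In particular, $r_{n,\infty}$ is the optimal half-width of a uniformly valid confidence band of fixed width.

## 3. The Upper Bounds

The function $V$ cannot be estimated uniformly over $\Theta$: if $f$ is spherical, its orthogonal factor has no effect on the law of the series. We instead compute a residual kernel estimator for every fit in a finite list, and then select one fit by testing.

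Let $\bar\rho=\rho\max(1,\beta/2)$, so that $\bar\rho=\rho$ for $\beta\le2$. Define

$$a=\begin{cases}n^{-1/(2\beta+\max(k,\bar\rho))},&1\le q\le2,\\ n^{-1/(2\beta+k+\bar\rho)},&q=\infty,\end{cases}\qquad\quad \delta=a^{\max(1,\beta/2)}.\tag{2}$$

Then $\delta^{\beta\wedge2}=a^\beta$ and $\delta^{-\rho}=a^{-\bar\rho}$.

### 3.1. Small Affine Perturbations

Put $w(x)=(1+|x|)^{k+5}$ and $\langle g,h\rangle=\int ghw$, with norm $\|\cdot\|_w$. Let

$$\mu(g)=\Big|\int g\Big|+\Big|\int xg(x)\,dx\Big|+\Big|\int xx^\top g(x)\,dx\Big|.$$

By the Cauchy–Schwarz inequality, $\|g\|_q+\mu(g)\le C\|g\|_w$ for $1\le q\le2$. In this section we write

$$\|g\|=\|g\|_w\ \text{ if }q\le2,\qquad \|g\|=\|g\|_\infty+\mu(g)\ \text{ if }q=\infty.$$

In both cases, $\|u\cdot g\|\le C\|g\|$ when $u$ ranges over a compact set of invertible affine maps. We give affine maps the norm $|b|+|M|$, and let $B_\eta$ be the closed ball of radius $\eta$ about the identity.

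**Lemma 1.** *Let $g\in\mathcal F$ and $\eta\le1/2$. Then $\|v\cdot g-g\|\le C\eta$ for $v\in B_\eta$. If $\pi$ is a probability measure on $B_\eta$ with mean $\bar v$, then*

$$\Big\|\int v\cdot g\,d\pi(v)-\bar v\cdot g\Big\|\le C\eta^{\beta\wedge2}.$$

**Proof.** For $v\in B_{1/2}$, we have $1+|v^{-1}(x)|\ge\frac23(1+|x|)$, and the first two derivatives of $v\mapsto v^{-1}(x)$ are bounded by $C(1+|x|)$. By (A1), the function $v\mapsto(v\cdot g)(x)$ therefore has $C^{\beta\wedge2}(B_{1/2})$ norm at most $C(1+|x|)^{2-\nu}$. This envelope is bounded, belongs to $L^2(w)$ and has finite second moments, which gives the first claim.

For the second claim, expand about $\bar v$. If $\beta>1$, the linear term integrates to zero. In all cases, the remainder is at most $C\eta^{\beta\wedge2}(1+|x|)^{2-\nu}$. □

### 3.2. The Residual Kernel Estimators

Let $R_0=2\sqrt{pk}$ and $E=[-L(1+R_0),L(1+R_0)]^d$. For $t>p$, we have $Y_t\in E$ whenever $|\varepsilon_{t-1}|,\dots,|\varepsilon_{t-p}|\le R_0$. These events are $p$-dependent and have probability at least $3/4$.

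Let $t_1<t_2<\cdots$ be the times at which $Y_t\in E$, and let $n_0=\lfloor n/4\rfloor$. Chebyshev's inequality gives $P(t_{2n_0}>n)\le C/n$. On that event we set $\hat f=\varphi$, so we may analyse the procedure on the infinite trajectory. Until the end of this section, $(Y_i,X_i)$ stands for $(Y_{t_i},X_{t_i})$.

Let $A(y)$ be the affine map $x\mapsto T(y)+V(y)x$. Since $t_i-1$ is a stopping time, the conditional density of $X_i$ given the past is $A(Y_i)\cdot f$.

By Theorem A1, there is a deterministic finite set $\mathcal Q$ of fields of affine maps satisfying (A2), with

$$\log\#\mathcal Q\le C\delta^{-\rho}=Ca^{-\bar\rho},\tag{3}$$

and with the following property. For every admissible $A$, some $Q^*\in\mathcal Q$ satisfies $Q^*(y)^{-1}A(y)\in B_\delta$ for all $y\in E$.

Let $K$ be a $C^1$ kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Write $K_a=a^{-k}K(\cdot/a)$. For $Q\in\mathcal Q$, define

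$$\tilde f_Q(x)=\frac1{n_0}\sum_{i=1}^{n_0}K_a\big(x-Q(Y_i)^{-1}(X_i)\big),$$

$$\mathcal F_Q=\Big\{g\in\mathcal F:\ \min_{v\in B_\delta}\|\tilde f_Q-v\cdot g\|\le C_0a^\beta\Big\}.$$

**Lemma 2.** *For a sufficiently large constant $C_0$, we have $P(f\in\mathcal F_{Q^*})\ge1-\alpha/3$ throughout $\Theta$.*

**Proof.** The residual $e_i=Q^*(Y_i)^{-1}(X_i)$ has conditional density $v_i\cdot f$, where $v_i=Q^*(Y_i)^{-1}A(Y_i)\in B_\delta$. Let $\bar v$ and $\bar f$ be the averages of $v_i$ and of $v_i\cdot f$ over $i\le n_0$.

Lemma 1 gives $\|\bar f-\bar v\cdot f\|\le Ca^\beta$. Taylor's formula and (A1) give $|K_a*\bar f-\bar f|(x)\le Ca^\beta(1+|x|)^{-\nu}$. It remains to bound $\Xi=\tilde f_{Q^*}-K_a*\bar f$, which is an average of martingale differences. Since $\int fw\le C$,

$$\mathbb E\|\Xi\|_w^2\le n_0^{-2}\sum_i\mathbb E\|K_a(\cdot-e_i)\|_w^2\le\frac C{na^k}\le Ca^{2\beta}.$$

Markov's inequality settles the case $q\le2$, and it also bounds $\mu(\Xi)$.

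Let $q=\infty$. At a fixed $x$, the differences and their conditional variances are bounded by $Ca^{-k}$. Theorem A2 gives

$$P(|\Xi(x)|>a^\beta)\le2\exp(-cna^{2\beta+k})=2\exp(-ca^{-\bar\rho}).$$

The function $\Xi$ has Lipschitz constant at most $Ca^{-k-1}$. A union bound over a grid of polynomial size shows that $\sup_{|x|\le n}|\Xi(x)|\le2a^\beta$ with probability tending to one. Finally, all $|e_i|$ are at most $n-1$ with probability at least $1-C/n$, and then $|\Xi(x)|\le Cn^{-\nu}$ for $|x|>n$. □

Discard every $Q$ for which $\mathcal F_Q$ is empty, and set $\hat f=\varphi$ if none remains. Let $\mathcal K_Q$ be the uniform closure of the convex hull of

$$\{v\cdot g:\ v\in B_\delta,\ g\in\mathcal F_Q\}.$$

Its elements have $C^\beta$ norm at most $C$ and are bounded by $C(1+|x|)^{-\nu}$. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal K_Q$ is compact for both $\|\cdot\|_w$ and $\|\cdot\|$. The next lemma shows that taking the convex hull costs nothing at our level of accuracy.

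**Lemma 3.** *If $g\in\mathcal F_Q$ and $h\in\mathcal K_Q$, then $\|h-v\cdot g\|\le Ca^\beta$ for some $v\in B_{4\delta}$.*

**Proof.** For each $g'\in\mathcal F_Q$, choose $v_{g'}\in B_\delta$ with $\|\tilde f_Q-v_{g'}\cdot g'\|\le C_0a^\beta$. For every $v\in B_\delta$,

$$\|v\cdot g'-(vv_{g'}^{-1}v_g)\cdot g\|\le Ca^\beta,\qquad vv_{g'}^{-1}v_g\in B_{4\delta}.$$

Thus a finite convex combination of functions $v\cdot g'$ is within $Ca^\beta$ of $\int v\cdot g\,d\pi(v)$, for some probability measure $\pi$ on $B_{4\delta}$. Lemma 1 proves the claim for such combinations. It extends to their limits because $B_{4\delta}$ is compact. □

### 3.3. The Selection of a Fit

For $n_0<i\le2n_0$, put $\mathcal C_{Q,i}=Q(Y_i)\cdot\mathcal K_Q$. Given $Q$ and $Q'$, let $\phi_i$ be the element of smallest $\|\cdot\|_w$ norm in the compact convex set $\mathcal C_{Q,i}-\mathcal C_{Q',i}$. The projection theorem gives

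$$\langle h-h',\phi_i\rangle\ge\|\phi_i\|_w^2,\qquad h\in\mathcal C_{Q,i},\ h'\in\mathcal C_{Q',i}.\tag{4}$$

With sums over $n_0<i\le2n_0$, define

$$m_i=\tfrac12\Big(\min_{h\in\mathcal C_{Q,i}}\langle h,\phi_i\rangle+\max_{h'\in\mathcal C_{Q',i}}\langle h',\phi_i\rangle\Big),$$

$$S(Q,Q')=\sum_i\{\phi_i(X_i)w(X_i)-m_i\},\qquad \mathcal D(Q,Q')=\sum_i\|\phi_i\|_w^2.$$

The statistic $S$ is antisymmetric and $\mathcal D$ is symmetric. Let $\hat Q$ minimize

$$\operatorname{crit}(Q)=\max\{\mathcal D(Q,Q'):\ S(Q,Q')\le0\}.$$

The estimator $\hat f$ is any measurably chosen element of the compact set $\mathcal F_{\hat Q}$.

**Proposition 1.** *Assume (A1)–(A3), let $q\in[1,2]\cup\{\infty\}$, and let $a$ be given by (2). Then*

$$\sup_\Theta P\big(\ell_q(\hat f,f)>Ca^\beta\big)\le\alpha.$$

**Proof.** Condition on the series up to time $t_{n_0}$, and suppose that $f\in\mathcal F_{Q^*}$. The conditional density $A(Y_i)\cdot f$ of $X_i$ then belongs to $\mathcal C_{Q^*,i}$.

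Consider the $i$th term $Z_i$ of $S(Q^*,Q')$. By (4), its conditional mean is at least $\|\phi_i\|_w^2/2$. The functions $\phi_iw$ and $(A(Y_i)\cdot f)w$ are bounded by $C$. Hence $Z_i$ is bounded, and its conditional variance is at most $C\|\phi_i\|_w^2$. For a small constant $\lambda>0$,

$$\mathbb E[e^{-\lambda Z_i}\mid\text{past}]\le\exp\{(-\lambda/2+C\lambda^2)\|\phi_i\|_w^2\}\le\exp\{-\lambda\|\phi_i\|_w^2/4\}.$$

It follows that $\mathbb E\exp\{-\lambda S(Q^*,Q')+\lambda\mathcal D(Q^*,Q')/4\}\le1$. Therefore

$$P\big(S(Q^*,Q')\le0,\ \mathcal D(Q^*,Q')>x\big)\le e^{-\lambda x/4}.$$

By (3) and a union bound, $\operatorname{crit}(Q^*)\le Ca^{-\bar\rho}$ with conditional probability at least $1-\alpha/3$. We work on this event.

One of $S(Q^*,\hat Q)$ and $S(\hat Q,Q^*)$ is nonpositive, so

$$\mathcal D(Q^*,\hat Q)\le\max\{\operatorname{crit}(Q^*),\operatorname{crit}(\hat Q)\}\le Ca^{-\bar\rho}.$$

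Consequently, there are an index $i$ and functions $h^*\in\mathcal K_{Q^*}$, $\hat h\in\mathcal K_{\hat Q}$ such that

$$\phi=Q^*(Y_i)\cdot h^*-\hat Q(Y_i)\cdot\hat h\quad\text{satisfies}\quad\|\phi\|_w\le C(na^{\bar\rho})^{-1/2}.$$

If $q\le2$, this bound is at most $Ca^\beta$. If $q=\infty$, it equals $Ca^{\beta+k/2}$, and since $\|\phi\|_{C^\beta}\le C$,

$$\|\phi\|_\infty\le\|\phi-K_a*\phi\|_\infty+\|K_a\|_2\|\phi\|_2\le Ca^\beta.$$

In both cases $\|\phi\|\le Ca^\beta$. Applying Lemma 3 to $(f,h^*)$ and to $(\hat f,\hat h)$, we obtain an affine map $u(x)=b+Mx$ with $\|f-u\cdot\hat f\|\le Ca^\beta$.

Both $f$ and $\hat f$ have mean zero and identity covariance. The bound on $\mu(f-u\cdot\hat f)$ therefore gives $|b|+|MM^\top-I|\le Ca^\beta$. By the polar decomposition, $u=vU$ with $U\in O(k)$ and $v\in B_{Ca^\beta}$. Since $U\cdot\hat f\in\mathcal F$, Lemma 1 yields $\|f-U\cdot\hat f\|\le Ca^\beta$. The total probability of failure is at most $2\alpha/3+C/n\le\alpha$. □

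## 4. The Lower Bounds

### 4.1. A Submodel with Known Conditional Mean and Variance

Let $\Theta_0\subset\Theta$ consist of the stationary models with $T=0$ and $VV^\top=I$. Let $P_0$ be the law of standard Gaussian white noise, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

We use densities $f=\varphi(1+\eta\psi)$ with $|\psi|\le1$, $\int\varphi\psi=0$ and $\eta\to0$. Put $\sigma^2=\int\varphi\psi^2$. The transition density is

$$\varphi(x)\{1+\eta\psi(V(y)^{-1}x)\}\ge(1-\eta)\varphi(x).$$

By Doeblin's condition, $(Y_t)$ is uniformly ergodic. Its stationary law dominates $(1-\eta)^p\gamma$, so it is within $p\eta$ of $\gamma$ in total variation. To prove that a total variation distance tends to zero, we may thus take $Y_1\sim\gamma$. The likelihood ratio with respect to $P_0$ is then

$$\Lambda_V=\prod_{t=1}^n\{1+\eta\psi(V(Y_t)^{-1}X_t)\}.\tag{5}$$

Fix a smooth function $\kappa\ge0$, supported in $(-1,1)^d$, with $\sum_{\mathbf v\in\mathbb Z^d}\kappa(y-\mathbf v)=1$. For $0<h\le1$ and bounded coefficients $\xi=(\xi_{\mathbf v})$, put

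$$\Phi_{h,\xi}(y)=\sum_{\mathbf v}\xi_{\mathbf v}\,\kappa(y/h-\mathbf v),\qquad\text{so that}\qquad\|\Phi_{h,\xi}\|_{C^s}\le Ch^{-s}\sup_{\mathbf v}|\xi_{\mathbf v}|.\tag{6}$$

We call the sets $h(\mathbf v+[0,1)^d)$ *cells*. On a cell, $\Phi_{h,\xi}$ depends only on the coefficients at its $2^d$ vertices.

We also fix a smooth function $\chi\not\equiv0$ on $\mathbb R^k$, supported in $\{|x|\le1/4\}$ and orthogonal to all polynomials of degree at most two. The first basis vector of $\mathbb R^k$ is denoted by $\mathbf e$.

**Lemma 4.** *Suppose that $Y_1\sim\gamma$ and that each $X_t$, $t\ge1$, has conditional density at most $2\varphi$ given the past. For every Borel set $O\subset\mathbb R^d$ and every $0\le\lambda\le1$,*

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^n\mathbf 1_O(Y_t)\Big)\le\exp\{Cn\lambda\gamma(O)\}.$$

**Proof.** The laws of $Y_1,\dots,Y_p$ are at most $2^p\gamma$, and so is the conditional law of $Y_{t+p}$ given $Y_1,\dots,Y_t$. Along one residue class modulo $p$, successive conditioning gives

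$$\mathbb E\exp\Big(p\lambda\sum\mathbf 1_O(Y_t)\Big)\le\{1+2^p\gamma(O)(e^{p\lambda}-1)\}^n.$$

Apply Hölder's inequality to the $p$ classes. □

### 4.2. The Bound for Observed Noise

We first check that the classical lower bound survives the passage to orbits.

**Proposition 2.** *For $1\le q\le2$, we have $r_{n,q}\ge cn^{-\beta/(2\beta+k)}$, also when $\Theta$ is replaced by $\Theta_0$.*

**Proof.** Take $T=0$, $V=I$ and $b=n^{-1/(2\beta+k)}$. Let $x_j$ run through $b\mathbb Z^k\cap[0,1]^k$. For a small constant $\epsilon>0$, the functions

$$f_\iota=\varphi+\epsilon b^\beta\sum_j\iota_j\,\chi((\cdot-x_j)/b),\qquad\iota_j\in\{0,1\},$$

belong to $\mathcal F$. By Theorem A3, at least $\exp(cb^{-k})$ of them are pairwise $4\tau$ apart in $L^1$, where $\tau=c\epsilon b^\beta$.

The map $U\mapsto U\cdot f_\iota$ is Lipschitz into $L^1$ with a bounded constant. Each orbit is therefore covered by $C\tau^{-k^2}$ balls of radius $\tau/2$, and at most that many members of the family lie within $\tau$ of it. A greedy selection leaves $\exp(cb^{-k}/2)$ members that are pairwise $\tau$ apart for $\ell_1$. All differences $f_\iota-U\cdot f_{\iota'}$ are supported in a fixed ball, so these members are $c\tau$ apart for $\ell_q$.

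The Kullback divergence of each sample law from $P_0$ is at most $Cn\epsilon^2b^{2\beta}=C\epsilon^2b^{-k}$. For small $\epsilon$, Fano's inequality gives an error probability above $1/2$. □

### 4.3. Alternatives to Gaussian Noise

The next result hides a bump of $f$ by moving it over the unit sphere, at many scales simultaneously.

**Proposition 3.** *Let $0<\rho'\le\rho$ and $\rho'<k-1$. There are densities $f_1=f_{1,n}\in\mathcal F$ with*

$$\|f_1-\varphi\|_\infty\ge cn^{-\beta/(2\beta+k+\rho')},$$

*and mixtures $P_1$ of models in $\Theta_0$ with noise density $f_1$, such that $\|P_1-P_0\|_{TV}\to0$.*

**Proof.** *Step 1: construction.* Put $s_1=d/\rho'\ge s$ and choose $s_0\in(d/(k-1),s_1)$. We fix, in this order, a large integer $M$, a small $\epsilon>0$ and a small $\epsilon_1>0$. Let $J$ be the smallest integer such that

$$\delta:=\epsilon M^{-Js_1}\le n^{-1/(2\beta+k+\rho')}.$$

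Then $J\to\infty$, and $\delta$ has the order of the right-hand side. Define

$$f_1=\varphi+\epsilon_1\delta^\beta\chi((\cdot-\mathbf e)/\delta)=\varphi(1+\eta\psi),\qquad\|\psi\|_\infty=1.$$

For small $\epsilon_1$, this density belongs to $\mathcal F$ and has the required distance from $\varphi$. Moreover,

$$n\eta^2\sigma^2\le C\epsilon_1^2n\delta^{2\beta+k}\le C\epsilon_1^2\delta^{-\rho'}=C\epsilon_1^2\epsilon^{-\rho'}M^{Jd}.\tag{7}$$

Put $\delta_j=\delta M^{(J+1-j)s_0}$ for $1\le j\le J+1$. Identify $\mathbf e^\perp$ with $\mathbb R^{k-1}$, and let the coefficients $\xi^j_{\mathbf v}$ be independent and uniform on $[-1,1]^{k-1}$. Set

$$\vartheta=\sum_{j=1}^J\delta_j\Phi_{M^{-j},\xi^j},\qquad V(y)=\exp\{\vartheta(y)\mathbf e^\top-\mathbf e\,\vartheta(y)^\top\}.$$

The matrices $V(y)$ are orthogonal. By (6),

$$\|\vartheta\|_{C^s}\le C\sum_j\delta_jM^{js_1}=C\epsilon M^{s_0}\sum_jM^{-(J-j)(s_1-s_0)}.$$

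This is small when $\epsilon$ is small, uniformly in $J$. Hence (A2) holds. Let $P_1$ be the resulting mixture.

*Step 2: reduction to an overlap.* Let $(\vartheta',V')$ be an independent copy of $(\vartheta,V)$. The derivative at zero of the map $\vartheta(y)\mapsto V(y)\mathbf e$ is an isometry. For small $\epsilon$, we thus have $|V(y)\mathbf e-V'(y)\mathbf e|\ge|\vartheta(y)-\vartheta'(y)|/2$. As $\psi$ is supported within $\delta/4$ of $\mathbf e$, the function

$$R(y)=\int\varphi(x)\,\psi(V(y)^{-1}x)\,\psi(V'(y)^{-1}x)\,dx$$

satisfies $|R|\le\sigma^2\mathbf 1_O$, where $O=\{y:|\vartheta(y)-\vartheta'(y)|\le\delta\}$.

Let $\tilde{\mathbb E}$ refer to the chain started from $\gamma$ with transition density

$$\frac{\varphi(x)\{1+\eta\psi(V(y)^{-1}x)\}\{1+\eta\psi(V'(y)^{-1}x)\}}{1+\eta^2R(y)}\le2\varphi(x).$$

By (5) and Lemma 4,

$$\mathbb E_0[\Lambda_V\Lambda_{V'}]=\tilde{\mathbb E}\prod_{t=1}^n\{1+\eta^2R(Y_t)\}\le\exp\{Cn\eta^2\sigma^2\gamma(O)\}.$$

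Now $\gamma(O)$ is at most a weighted sum of the volumes of $O$ in the unit cells, with fixed summable weights. The law of $O$ is invariant under integer translations. For small $\epsilon_1$, Jensen's inequality and (7) therefore give

$$\mathbb E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\Big]\le\mathbb E\exp\{M^{Jd}\operatorname{vol}(O\cap[0,1)^d)\}.\tag{8}$$

*Step 3: induction on the scales.* Let $\Delta_j$ be the contribution of the levels $1,\dots,j$ to $\vartheta-\vartheta'$, with $\Delta_0=0$. Put

$$O_j=\{y\in[0,1)^d:\ |\Delta_j(y)|_\infty\le4\delta_{j+1}\}.$$

We have $|\Delta_j-\Delta_{j-1}|_\infty\le2\delta_j$. If $M^{s_0}\ge2$, it follows that

$$O\cap[0,1)^d\subset O_J\subset\dots\subset O_0=[0,1)^d.$$

Condition on the levels before $j$. At each $y$, some weight $\kappa(M^jy-\mathbf v)$ is at least $2^{-d}$. Integrating over the corresponding $\xi^j_{\mathbf v}$ shows that the conditional probability of $y\in O_j$ is at most $\pi_M\mathbf 1_{O_{j-1}}(y)$, where

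$$\pi_M=(2^{d+2}M^{-s_0})^{k-1}.$$

Split the cells $H$ of side $M^{-j}$ into $2^d$ classes according to the parities of their indices. Cells in the same class share no vertex, so their volumes $\operatorname{vol}(O_j\cap H)$ are conditionally independent. For $0\le\lambda\le M^{jd}$, the number $x=2^d\lambda\operatorname{vol}(O_j\cap H)$ lies in $[0,2^d]$, and hence $e^x\le1+e^{2^d}x$. Independence within classes and Hölder's inequality between classes give

$$\mathbb E\big[e^{\lambda\operatorname{vol}(O_j)}\mid\text{levels before }j\big]\le\exp\{e^{2^d}\pi_M\lambda\operatorname{vol}(O_{j-1})\}.$$

Since $s_0(k-1)>d$, we can choose $M$ such that $e^{2^d}\pi_M\le M^{-d}/2$. The inequality can then be iterated from $j=J$ and $\lambda=M^{Jd}$ down to $j=1$. It bounds (8) by $\exp(2^{-J})$, which tends to one. Thus the chi-square divergence tends to zero, and so does the total variation distance. □

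### 4.4. The Case of Arbitrary Smoothness

Proposition 3 matches the upper bound only for $q=\infty$ and $\rho<k-1$. For the other cases, we compare two non-Gaussian densities $\varphi(1\pm\eta\psi)$ and show that the sign cannot be recovered. We need a lemma on zeros.

**Lemma 5.** *There is $\epsilon_0=\epsilon_0(d)>0$ with the following property. Let the $\xi_{\mathbf v}$ be independent. For each cell $H$ in a finite set, let $W_H$ be a complex function of the coefficients at the vertices of $H$, with $|W_H-1|\le\epsilon_0$. Then $\mathbb E\prod_HW_H\ne0$.*

**Proof.** Call two cells adjacent if they share a vertex, and put $b=3^d$. For a set $S$ of cells, let $Z_S=\mathbb E\prod_{H\in S}W_H$, with $Z_\emptyset=1$. We prove by induction on $\#S$ that $|Z_S|\ge|Z_{S\setminus\{H\}}|/2>0$ for every $H\in S$.

Expand the product in the variables $W_{H'}-1$. Group the subsets of $S$ that contain $H$ according to the connected component $G$ of $H$. If $\bar G$ denotes $G$ together with its adjacent cells, independence gives

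$$Z_S=Z_{S\setminus\{H\}}+\sum_G\mathbb E\Big[\prod_{H'\in G}(W_{H'}-1)\Big]Z_{S\setminus\bar G}.$$

The induction hypothesis gives $|Z_{S\setminus\bar G}|\le2^{b\,\#G}|Z_{S\setminus\{H\}}|$. At most $b^{2r}$ connected sets of $r$ cells contain $H$, as one sees by walking around a spanning tree. With $\epsilon_0=(3b^22^b)^{-1}$, we obtain

$$|Z_S/Z_{S\setminus\{H\}}-1|\le\sum_{r\ge1}3^{-r}=1/2.\qquad\square$$

**Proposition 4.** *Let $k_q=0$ for $1\le q\le2$, and $k_q=k$ for $q=\infty$. There are densities $f_\pm=f_{\pm,n}\in\mathcal F$ with*

$$\ell_q(f_+,f_-)\ge cn^{-\beta/(2\beta+k_q+\rho)}(\log n)^{-4\beta-6},$$

*and mixtures $P_\pm$ of models in $\Theta_0$ with noise densities $f_\pm$, such that $\|P_+-P_-\|_{TV}\to0$.*

**Proof.** Put

$$J=\lceil2\log_2n\rceil,\qquad D=3J,\qquad N=\big\lceil(n\log^{3\rho}n)^{1/(2\beta+k_q+\rho)}\big\rceil,$$

$$\eta=\frac{(ND)^{-\beta}}{\log n},\qquad h=\Big(\frac{\log^3n}N\Big)^{1/s}.$$

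*Step 1: the two densities.* Write $x=(r\cos\theta,r\sin\theta,x')$, with $x'\in\mathbb R^{k-2}$. Let $\chi_0:\mathbb R^{k-1}\to[0,1]$ be smooth, equal to one near zero and supported in the ball of radius $1/2$. Define

$$\Gamma(\theta)=\tfrac12\{\cos D\theta+\cos(D+1)\theta\},\qquad F_N(\theta)=N^{-2}\Big|\sum_{l=0}^{N-1}e^{\mathrm il\theta}\Big|^2,$$

$$\psi(x)=\begin{cases}\chi_0(r-1,x')\,\Gamma(N\theta),&q\le2,\\ \chi_0(N(r-1),Nx')\,F_N(\theta)\,\Gamma(N\theta),&q=\infty.\end{cases}$$

The Fourier coefficients of $\Gamma$ and of $F_N$ are nonnegative and sum to one. Hence

$$\psi(x)=\sum_{(D-1)N\le|m|\le(D+2)N}\psi_m(r,x')e^{\mathrm im\theta},\qquad\sum_m|\psi_m|\le1.\tag{9}$$

In particular, $\varphi\psi$ is orthogonal to the polynomials of degree at most two. It is supported in a fixed ball, and $\eta\|\varphi\psi\|_{C^\beta}\le C/\log n$. Thus $f_\pm=\varphi(1\pm\eta\psi)$ belong to $\mathcal F$.

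Since $\int_0^{2\pi}F_N=2\pi/N$, we have $\sigma^2\le CN^{-k_q}$. Also, $nh^d$ has the order of $N^{2\beta+k_q}$. Therefore

$$nh^d\eta^2\sigma^2\le C(\log n)^{-4}.\tag{10}$$

*Step 2: separation.* Modulo $2\pi$, write $D\theta=\pi+\theta_1$ and $(D+1)\theta=\pi+\theta_2$, with $|\theta_1|,|\theta_2|\le\pi$. Then $\pi+(D+1)\theta_1-D\theta_2$ is a multiple of $2\pi$, so $\max(|\theta_1|,|\theta_2|)\ge\pi/(2D+1)$. Consequently,

$$1+\Gamma(\theta)=\sin^2(\theta_1/2)+\sin^2(\theta_2/2)\ge\omega:=(2D+1)^{-2}.$$

Thus $-\psi\le1-\omega$ everywhere, and for every $U\in O(k)$,

$$f_+-U\cdot f_-\ge\eta\varphi\,(\psi-1+\omega).$$

For $q=\infty$, use $\psi(\mathbf e)=1$. For $q\le2$, the bound $|\Gamma'|\le D+1$ shows that $\psi\ge1-\omega/2$ on a subset of $\{|x|\le2\}$ of volume at least $c\omega/D$. In both cases $\ell_q(f_+,f_-)\ge c\eta D^{-5}$, which gives the stated separation.

*Step 3: the prior.* Let the $\xi_{\mathbf v}$ be independent, each being a sum of $J^2$ independent uniform variables on $[-1,1]$. Let $V_\xi(y)$ rotate the first two coordinates by the angle

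$$\vartheta(y)=2^{d+1}N^{-1}\Phi_{h,\xi}(y).$$

By (6), $\|\vartheta\|_{C^s}\le C/\log n$, so (A2) holds. We use this prior for both $P_+$ and $P_-$. For fixed observations, put $\Psi_t(\xi)=\eta\psi(V_\xi(Y_t)^{-1}X_t)$ and

$$Z(z)=\mathbb E_\xi\prod_{t=1}^n\{1+z\Psi_t(\xi)\}=1+\sum_{j=1}^n\mathsf a_jz^j.$$

By (5), $dP_\pm/dP_0=Z(\pm1)$. We shall prove that $Z(1)/Z(-1)\to1$ in $P_+$-probability.

*Step 4: the first odd coefficients are negligible.* Clearly $|\mathsf a_j|\le n^j$ for all $j$. Let $j\le J$ be odd, let $m_1,\dots,m_j$ be frequencies from (9), and let $y_1,\dots,y_j\in\mathbb R^d$. At least $(j+1)/2$ of the frequencies have the same sign, so

$$\Big|\sum_lm_l\Big|\ge\frac{j+1}2(D-1)N-\frac{j-1}2(D+2)N\ge\frac{3JN}2.$$

Write $\sum_lm_l\vartheta(y_l)=\sum_{\mathbf v}u_{\mathbf v}\xi_{\mathbf v}$. At most $2^dJ$ of the numbers $u_{\mathbf v}$ are nonzero. Since the translates of $\kappa$ sum to one, $|\sum_{\mathbf v}u_{\mathbf v}|\ge3\cdot2^dJ$. Hence $|u_{\mathbf v}|\ge3$ for some $\mathbf v$.

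The characteristic function of $\xi_{\mathbf v}$ is $(\sin u/u)^{J^2}$. It follows that

$$\Big|\mathbb E_\xi\exp\Big(-\mathrm i\sum_lm_l\vartheta(y_l)\Big)\Big|\le3^{-J^2}.$$

Expanding each $\Psi_t$ by (9), we obtain

$$|\mathsf a_j|\le n^j3^{-J^2}\qquad\text{for odd }j\le J.\tag{11}$$

*Step 5: absence of zeros.* Fix the true coefficients $\xi$, and generate the series with $f_+$. All bounds in this step are uniform in $\xi$.

With probability tending to one, all the $Y_t$ lie in $[-n,n]^d$. This cube meets polynomially many cells. By Lemma 4 with $\lambda=1$, a given cell is visited more than $Cnh^d$ times with probability at most $e^{-nh^d}$. So, with probability tending to one, no cell is visited more than $Cnh^d$ times.

For a cell $H$ and an array $\zeta$ with entries in $[-J^2,J^2]$, let

$$S_{H,l}(\zeta)=\sum_{t:\,Y_t\in H}\Psi_t(\zeta)^l,\qquad l=1,2.$$

Each term is bounded by $\eta$. Its conditional second moment and the absolute value of its conditional mean are at most $2\eta^2\sigma^2$. For the mean with $l=1$, this uses $\int\varphi\psi=0$ and the Cauchy–Schwarz inequality. By (10) and Theorem A2, the probability that $H$ has at most $Cnh^d$ visits while $|S_{H,l}(\zeta)|>1/\log n$ is at most $2\exp(-c\log^2n)$.

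The sum $S_{H,l}$ depends on only $2^d$ entries of $\zeta$, with Lipschitz constant at most $CnD$. A union bound over the cells and over a grid of polynomial size shows that the event

$$\Omega=\Big\{\sup_{H,l,\zeta}|S_{H,l}(\zeta)|\le2/\log n\Big\}$$

has probability tending to one. This event depends only on the observations, and averaging over $\xi$ gives $P_+(\Omega)\to1$.

Fix observations in $\Omega$ and a complex number $z$ with $|z|\le2$. Put $W_H(\zeta)=\prod_{t:\,Y_t\in H}\{1+z\Psi_t(\zeta)\}$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, the number $W_H(\zeta)$ has a logarithm of modulus at most

$$2|S_{H,1}(\zeta)|+4S_{H,2}(\zeta)\le12/\log n.$$

Lemma 5 now shows that $Z(z)\ne0$.

*Step 6: comparison of the likelihoods.* On $\Omega$, write $\log Z(z)=\sum_{j\ge1}\mathsf b_jz^j$. The polynomial $Z$ has at most $n$ roots, all of modulus greater than two. Hence $|\mathsf b_j|\le n2^{-j}$. We also have

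$$\mathsf b_j=\sum_{r=1}^j\frac{(-1)^{r-1}}r\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}\mathsf a_{j_1}\cdots\mathsf a_{j_r}.$$

This sum has $2^{j-1}$ terms. If $j$ is odd, every term contains an odd index. By (11), $|\mathsf b_j|\le(2n)^j3^{-J^2}$ for odd $j\le J$. Since $2n\le n^2\le2^J$,

$$|\log Z(1)-\log Z(-1)|\le2\sum_{j\text{ odd}}|\mathsf b_j|\le2J(2/3)^{J^2}+2/n\longrightarrow0.$$

Finally,

$$\|P_+-P_-\|_{TV}=\mathbb E_+\big[(1-Z(-1)/Z(1))_+\big]\le P_+(\Omega^c)+o(1)\longrightarrow0.\qquad\square$$

## 5. Minimax Rates and Confidence Bounds

### 5.1. The Minimax Rates

**Theorem 1.** *Assume (A1)–(A3), with $k\ge2$, $p\ge1$, $s>0$ and $1\le\beta\le2$. The following bounds hold for all large $n$.*

*(i) For $1\le q\le2$,*

$$c\,(\log n)^{-4\beta-6}\,n^{-\frac\beta{2\beta+\max(k,\,pk/s)}}\le r_{n,q}\le C\,n^{-\frac\beta{2\beta+\max(k,\,pk/s)}}.$$

*The logarithmic factor can be omitted if $s\ge p$.*

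*(ii) In the supremum norm,*

$$c\,(\log n)^{-4\beta-6}\,n^{-\frac\beta{2\beta+k+pk/s}}\le r_{n,\infty}\le C\,n^{-\frac\beta{2\beta+k+pk/s}}.$$

*The logarithmic factor can be omitted if $s>pk/(k-1)$.*

*The lower bounds hold for every $\beta\ge1$, and also over the stationary submodel $\Theta_0$ in which $T=0$ and $VV^\top=I$. For $\beta>2$, the upper bounds hold with $pk/s$ replaced by $\beta pk/(2s)$.*

**Proof.** The upper bounds are Proposition 1.

Suppose that an estimator has loss at most $r$ with probability at least $1-\alpha$ throughout $\Theta_0$. If two noise densities are more than $2r$ apart, the estimator distinguishes any two corresponding mixtures. Their total variation distance is then at least $1-2\alpha>0$.

Proposition 4 therefore gives the lower bound in (ii), and the one in (i) for $s<p$. Proposition 2 gives (i) without the logarithm for $s\ge p$. If $s>pk/(k-1)$, then $\rho<k-1$, and Proposition 3 with $\rho'=\rho$ gives (ii) without the logarithm. □

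### 5.2. Confidence Bands and Model Validation

Call a data-dependent band $[\underline f,\overline f]$ *uniformly valid* if

$$\liminf_{n\to\infty}\ \inf_\Theta P\big(\underline f\le U\cdot f\le\overline f\text{ on }\mathbb R^k\text{ for some }U\in O(k)\big)\ge1-\alpha.$$

**Theorem 2.** *Assume (A1)–(A3), with $k\ge2$, $p\ge1$, $s>0$ and $\beta\ge1$. Let $0<\rho'\le pk/s$ with $\rho'<k-1$, and put $\tau_n=n^{-\beta/(2\beta+k+\rho')}$. There is $c>0$ with the following properties.*

*(i) Under Gaussian white noise, with probability at least $1-2\alpha-o(1)$, a uniformly valid band contains $\varphi$ and satisfies $\|\overline f-\underline f\|_\infty\ge c\tau_n$.*

*(ii) For every test of $f=\varphi$ against $\|f-\varphi\|_\infty\ge c\tau_n$, the two maximal error probabilities add up to at least $1-o(1)$.*

*(iii) If $\beta\le2$ and $s>pk/(k-1)$, these bounds are sharp for $\rho'=pk/s$. There is a uniformly valid band of width $C\tau_n$, and there is a test against $\|f-\varphi\|_\infty\ge C\tau_n$ whose two error probabilities are at most $\alpha$ for large $n$.*

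**Proof.** Take $f_1$ and $P_1$ from Proposition 3. A uniformly valid band contains some $U\cdot f_1$ with $P_1$-probability at least $1-\alpha-o(1)$. The same holds under $P_0$, because $\|P_1-P_0\|_{TV}\to0$. Under $P_0$, the band also contains $\varphi$ with probability at least $1-\alpha-o(1)$. When it contains both functions, its width is at least $\|U\cdot f_1-\varphi\|_\infty=\|f_1-\varphi\|_\infty\ge c\tau_n$. This proves (i).

Part (ii) follows directly from $\|P_1-P_0\|_{TV}\to0$.

For (iii), let $C_1\tau_n$ be the bound of Proposition 1 for $q=\infty$. Use the band $\hat f\pm C_1\tau_n$, and reject when it does not contain $\varphi$. This test has the stated errors for any $C>2C_1$. □

**Remark 1.** Let $\beta=2$. The bounds of [1] have the form $\hat f_n\pm z\{\hat f_n\int K^2/(na_n^k)\}^{1/2}$. Suppose that $a_n$ has the order $n^{-1/(k+4)}$ up to logarithms, and allow $z$ to be any power of $\log n$. When such a band contains $\varphi$, its width is at most $n^{-2/(k+4)}$ up to logarithms. By Theorem 2(i), it is not uniformly valid over $\Theta$, whatever the residuals and however large $s$ is. On the other hand, part (iii) shows that validating Gaussianity through a band, as proposed in [1], is rate-optimal for $s>pk/(k-1)$ when the band of Section 3 is used.

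**Remark 2.** The matrices $V(y)$ in the lower bounds are close to the identity, so $x^\top V(y)x>0$ for $x\ne0$. Those in Propositions 3 and 4 are not symmetric. These two propositions do not apply to the smaller model in which $V$ is known to be the symmetric root.

## 6. Conclusions

Under (A1)–(A3), we determined the minimax exponent for the noise density of a multivariate CHARN model with an unknown square root. The result covers every $k\ge2$, $p\ge1$ and $s>0$, for $1\le\beta\le2$ and $q\in[1,2]\cup\{\infty\}$. The unknown rotation acts as a dimension $pk/s$. In integrated loss it competes with the dimension $k$ of the noise, and it costs nothing exactly when the smoothness $s$ is at least the order $p$. In the supremum norm the two dimensions add, so it always slows the rate.

The estimator uses the parameters of the class and searches an exponentially large list. It establishes what is statistically possible and is not a practical algorithm. The remaining logarithmic factors, the losses with $2<q<\infty$, and the full determination of the rates for $\beta>2$ are left open.

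## Appendix A

### Appendix A.1. Entropy of Hölder Balls ([21], Theorem 2.7.1)

**Theorem A1.** *Let $E\subset\mathbb R^d$ be a cube and let $s>0$. A bounded set of $C^s(E)$ functions with values in a finite-dimensional space has, for each $0<\eta\le1$, an $\eta$-net for the supremum norm with at most $\exp(C\eta^{-d/s})$ elements. The net may be chosen inside the set.*

### Appendix A.2. Freedman's Inequality ([22])

**Theorem A2.** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences with $|\zeta_i|\le b$, and let $W$ be the sum of their conditional variances. For $x,v>0$,*

$$P\Big(\Big|\sum_i\zeta_i\Big|\ge x,\ W\le v\Big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$

### Appendix A.3. The Varshamov–Gilbert and Fano Lemmas ([23], Chapter 2)

**Theorem A3.** *For $m\ge8$, the set $\{0,1\}^m$ contains at least $2^{m/8}$ points at mutual Hamming distance at least $m/8$. If $M\ge2$ probability measures have Kullback divergence at most $\mathcal I$ from a common probability measure, then every rule for choosing among them has maximal error probability at least $1-(\mathcal I+\log2)/\log M$.*
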